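# A Lie-algebraic dichotomy for delayed resilient tracking in bracket-generating nonlinear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When some actuators of a linear system produce undesirable inputs and the controller reacts with a delay $\tau$, a tracking error of order $\tau$ is unavoidable, however strong the other actuators are. We determine when this limitation persists for control-affine systems whose controlled vector fields are analytic and bracket generating. The controls have finite but arbitrarily large magnitude, and the undesirable inputs can act in every direction.

If the Lie algebra of the controlled fields contains a field with an exponentially stable zero, then an open-loop input tracks any Lipschitz reference in a compact set, with arbitrarily small error and arbitrarily small gain from the undesirable inputs. Otherwise, no controller makes both quantities smaller than $\tau-O(\tau^2)$, in the norm defined by the undesirable inputs. If in this second case the Lie algebra is finite-dimensional or solvable, or the state dimension is at most three, then the optimal error itself is $\tau+O(\tau^2)$. A six-dimensional example shows that some such hypothesis is needed.

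## Notation

The Euclidean norm is $|\cdot|$, and sums of sets are Minkowski sums. The set of measurable signals with values in $\mathcal W$ is $\mathcal F(\mathcal W)$. A vector field $X$ has Jacobian $DX$, and $X\psi$ is the derivative of a function $\psi$ along $X$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Constants written $K,K_0,K_1,\dots$ may depend on the system and on the reference, but not on the delay or on the controller.

## 1 Introduction

A system suffers a partial loss of control authority when some of its actuators keep firing but no longer obey the controller. For linear systems with instantaneous reaction, Bouvier and Ornik [2] studied this malfunction through Hájek's duality theorem [3].

Bouvier, Panag, Woollands and Ornik [1] added an actuation delay $\tau$. For linear dynamics they guarantee a tracking error of $c(e^{\mu T_c}-1)/\mu$. Here $c$ bounds the undesirable input, $\mu$ is the log-norm of the drift, and $T_c\ge\tau$ is a correction time. They also showed that their cancellation scheme breaks down for a spacecraft whose thrust directions depend on its position, and they named a nonlinear theory as a goal.

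This raises a basic question: is an error of about $c\tau$ imposed by the delay, or by linearity? The input fields of a nonlinear system are evaluated at the present state, even when the controller knows only a past state. For instance, the constant input $(u_1,u_2)=(0,-\Lambda)$ holds $\dot x=u_1+u_2x+w$ within $\sup|w|/\Lambda$ of the origin without any measurement.

Existing theories do not say which systems admit such a remedy. Recent work on nonlinear resilience [4, 5] has no actuation delay. Predictor feedback compensates long delays in nonlinear systems [6, 7], but cannot anticipate the undesirable inputs that occur during the delay. Stabilization without measurements is the idea behind vibrational control [8, 9] and muscle coactivation [10]. For linear systems, stabilization by vibrations or by noise is governed by a trace condition [8, 11], which is the closest ancestor of our criterion.

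This work makes three contributions, all under the assumptions of Section 2.

1. We give a necessary and sufficient condition for the tracking error and the gain from the undesirable inputs to be made arbitrarily small despite a delay. The condition is a Lie-algebraic test at a single point. It depends neither on the drift nor on the delay.
2. We show that when the test fails, every controller of any strength has an error of at least $\tau-O(\tau^2)$, and that this bound is attained to first order. Nonlinearity thus removes either all of the first-order cost of the delay or none of it. This holds under a structural hypothesis (H), which covers finite-dimensional and solvable Lie algebras, volume-preserving fields, and all systems of dimension at most three.
3. We show by an example that (H) cannot be dropped from the second result.

The positive results use the classical emulation of Lie brackets by fast inputs [12, 13]. The lower bounds borrow the use of the Brunn–Minkowski inequality from data-rate theory [14]. Volume alone is not enough here, because a system that fails the test may still contract volumes at will. Our main step is to show that under (H) it must preserve a mixed-norm substitute for volume. To our knowledge, this normal form and the resulting bounds are new.

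Section 2 states the problem, and Section 3 builds the controllers. Section 4 derives the normal form, which Section 5 turns into lower bounds. Section 6 returns to the spacecraft of [1].

## 2 Motivation and background

On a connected open set $\mathcal X\subseteq\mathbb R^n$ we consider the malfunctioning system

$$\dot x=f(x)+\sum_{i=1}^m u_i\,g_i(x)+C(x)w,\qquad w\in\mathcal F(\mathcal W),\tag{1}$$

where $u$ is controlled and $w$ is undesirable. Let $\mathfrak g$ be the real Lie algebra generated by $g_1,\dots,g_m$. Unless stated otherwise, we assume the following.

- **(A1)** The maps $f$ and $C$ are smooth, the $g_i$ are real analytic, and $\{X(x):X\in\mathfrak g\}=\mathbb R^n$ for all $x$.
- **(A2)** The set $\mathcal W$ is compact, convex and symmetric, and $C(x)\mathcal W$ has nonempty interior for all $x$.
- **(A3)** The reference $x_{\rm ref}$ is Lipschitz on $[0,\infty)$ and stays in a compact subset of $\mathcal X$, and $x(0)=x_{\rm ref}(0)$.

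A hyperrectangle of inputs becomes symmetric once its center is absorbed into $f$. We measure errors at time $t$ in the norm $\|\cdot\|_t$ whose unit ball is $C(x_{\rm ref}(t))\mathcal W$. If this set is a Euclidean ball of radius $c$, then an error $\tau$ corresponds to the distance $c\tau$.

**Definition 1.** A *controller with delay* $\tau\in(0,\infty]$ assigns a measurable input $u$ to each $w\in\mathcal F(\mathcal W)$, in such a way that $u|_{[0,t+\tau]}$ depends only on $w|_{[0,t)}$ for all $t\ge0$. Its *authority* $\sup_{w,t}|u(t)|$ must be finite.

This definition covers delayed state feedback, delayed thrust measurements and predictors. On $[0,\tau]$ the input is preplanned, and $\tau=\infty$ means open loop. We write $x_w$ for the trajectory produced by $w$. In particular, $x_0$ is the trajectory for $w=0$.

**Definition 2.** The *error* of a controller is $\sup_{w,t}\|x_w(t)-x_{\rm ref}(t)\|_t$. Its *gain* is the least $\gamma$ such that
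$$\|x_{\lambda w}(t)-x_0(t)\|_t\le\gamma\lambda\qquad\text{for all } w\in\mathcal F(\mathcal W),\ \lambda\in[0,1],\ t\ge0 .$$
Both are infinite if some trajectory ceases to exist. The infimum of the error over all controllers with delay $\tau$ is $\rho(\tau)$.

A controller with delay $\tau$ is also a controller with any shorter delay, so $\rho$ is nondecreasing.

**Problem 1.** For which systems can the error and the gain be made arbitrarily small despite a delay? For the other systems, what is $\rho(\tau)$?

The answer is expressed through the following notion.

**Definition 3.** A *sink* at $x$ is a field $X\in\mathfrak g$ such that $X(x)=0$ and $DX(x)$ is Hurwitz.

**Lemma 1.** *If $\mathfrak g$ has a sink at one point of $\mathcal X$, then it has a sink at every point.*

*Proof.* Let $X,Y\in\mathfrak g$, and let $\Phi_t$ be the flow of $Y$. The 1-jet at $x$ of the pullback $\Phi_t^*X$ is analytic in $t$. Its derivatives at $t=0$ are the 1-jets of the fields $\operatorname{ad}_Y^kX$. Hence it stays in the finite-dimensional space of 1-jets at $x$ of elements of $\mathfrak g$.

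If $X$ is a sink at $\Phi_t(x)$, then an element of $\mathfrak g$ with the same 1-jet as $\Phi_t^*X$ is a sink at $x$. By the Chow–Rashevskii theorem, finitely many such flows connect any two points. ∎

We can therefore say that $\mathfrak g$ has a sink without naming a point.

## 3 Resilient tracking in the presence of actuation delay

### 3.1 Emulating Lie brackets

Given $X_1,\dots,X_N\in\mathfrak g$, we introduce the extended system

$$\dot x=f(x)+\sum_{k=1}^N v_kX_k(x)+C(x)w.\tag{2}$$

We need a version of the classical approximation results [12, 13] that is uniform in $w$. It uses only the smoothness of the fields and the boundedness of $\mathcal W$.

**Lemma 2.** *Let $\mathcal K\subset\mathcal X$ be compact, and let $T,V,\varepsilon>0$. There is $M$ such that every input $v$ on $[0,T]$ with $|v|\le V$ admits an input $u$ with $|u|\le M$ and the following property. Whenever a solution of (2) stays in $\mathcal K$ on $[0,T]$, the solution of (1) with the same initial state and the same $w$ stays within $\varepsilon$ of it.*

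*Proof.* By linearity we may assume that each $X_k$ is an iterated bracket, of length $\ell_k$. An iterated commutator of flows of the fields $\pm g_i$, each run for a time $a$, has the endpoint map $\mathrm{id}\pm a^{\ell_k}X_k+O(a^{\ell_k+1})$. Both signs are available.

Divide $[0,T]$ into steps of length $h$, and let $s_k$ be the integral of $v_k$ over a given step. During the first $h^2$ units of time, execute the $N$ commutators with $a=|s_k|^{1/\ell_k}$ and with the sign of $s_k$. Set $u=0$ for the rest of the step.

As $h\to0$, the integral of $|u|$ over the step is $o(1)$. So the state moves by $o(1)$, and $f+Cw$ changes the outcome of the commutators by $O(h^2)$. The step map is therefore
$$x\mapsto x+\sum_k s_kX_k(x)+\int\big(f(x)+C(x)w(t)\big)\,dt+o(h),$$
uniformly in $v$, in $w$, and in $x$ near $\mathcal K$.

The step map of (2) has the same expansion and is locally $(1+O(h))$-Lipschitz. Summing over the $T/h$ steps gives a discrepancy $o(1)$. Once $h$ is fixed, $|u|$ is bounded independently of $v$. ∎

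### 3.2 Systems with a sink

**Theorem 1.** *If $\mathfrak g$ has a sink, then bounded open-loop inputs achieve arbitrarily small error and gain simultaneously. In particular, $\rho(\tau)=0$ for all $\tau\in(0,\infty]$.*

*Proof.* Let $z$ lie in the closure of the reference, and let $X$ be a sink at $z$. After scaling $X$, there is an inner product with $\langle DX(z)\xi,\xi\rangle_P\le-2|\xi|_P^2$.

Choose $X_1,\dots,X_n\in\mathfrak g$ independent at $z$. For $z'$ near $z$, let $X^{z'}=X-\sum_kb_k(z')X_k$ be the combination that vanishes at $z'$. Since $b(z)=0$, there is a ball around $z$ such that
$$\langle DX^{z'}(x)\xi,\xi\rangle_P\le-|\xi|_P^2\qquad\text{for all $x,z'$ in the ball.}$$
By (A3), we can choose finitely many such balls and $T,r>0$ so that, on each window $[kT,(k+1)T]$, the $r$-neighborhood of the reference lies in a single ball.

For an open-loop input, let $\xi=\partial x_{\lambda w}/\partial\lambda$. The pair $(x_{\lambda w},\xi)$ obeys a system of the form (1) on $\mathcal X\times\mathbb R^n$, with undesirable input $(\lambda w,w)$. Its controlled fields are the tangent lifts of the $g_i$, whose brackets are the lifts of the brackets. Hence Lemma 2 applies to this pair.

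In the extended system, apply the field $\Lambda X^{x_{\rm ref}(t)}$, and let $\eta=(x-x_{\rm ref},\xi)$. As long as $|\eta|\le r$, we have $\frac{d}{dt}|\eta|_P\le-\Lambda|\eta|_P+K$. Thus
$$|\eta(t)|\le K_0e^{-\Lambda(t-kT)}|\eta(kT)|+K_1/\Lambda$$
on the window, with $K_0$ and $K_1$ independent of $\Lambda$.

Take any $\delta>0$ with $(K_0+1)\delta<r$. Choose $\Lambda$ such that $K_0e^{-\Lambda T}\le1/3$ and $K_1/\Lambda\le\delta/3$. On each window, emulate the extended input with $\varepsilon=\delta/3$.

In the true system, $|\eta(kT)|\le\delta$ then implies $|\eta|\le(K_0+1)\delta$ on the window and $|\eta((k+1)T)|\le\delta$. Since $\eta(0)=0$, this holds on all windows. The bound on $x-x_{\rm ref}$ controls the error. Integrating the bound on $\xi$ over $\lambda$ controls the gain. ∎

### 3.3 A guarantee for all systems

Without a sink, we can still cancel the undesirable input after the delay, in the spirit of [1].

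**Proposition 1.** *For all sufficiently small $\tau$, we have $\rho(\tau)\le\tau+K\tau^2$.*

*Proof.* Choose a matrix $G=[X_1\ \cdots\ X_N]$ of fields of $\mathfrak g$ that has rank $n$ near the closure of the reference. Let $G^+$ be its pseudoinverse and let $c=\sup_{t,w}|C(x_{\rm ref}(t))w|$. Write $e=x-x_{\rm ref}$. For $|p|\le2c$, the input
$$v=G^+(x_{\rm ref})\big(\dot x_{\rm ref}-f(x_{\rm ref})+p\big)$$
gives $\dot e=p+C(x_{\rm ref})w+O(|e|)$ in system (2).

For the true system, let $z(t)=e(t)-\int_0^tp$, and set $z=0$ and $w=0$ at negative times. With $h=\tau^2$, define
$$p(t)=-\frac{z(kh-\tau)-z(kh-\tau-h)}{h},\qquad t\in[kh,(k+1)h).$$
Emulate $v$ on each of these steps with $\varepsilon=h\tau$. This defines a controller with delay $\tau$.

Suppose that $|e|\le2c\tau$ and $|p|\le2c$ at the start of steps $0,\dots,k$. Summing over steps gives
$$z(t)-z(s)=\int_s^tC(x_{\rm ref})w+O\big((t-s+h)\tau\big),\qquad s\le t\le(k+1)h .$$
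Hence the next value of $p$ has norm at most $c+O(\tau)$. The integral of $p$ telescopes to $-z(t-\tau)+O(h)$, so that
$$e(t)=\int_{t-\tau}^tC(x_{\rm ref})w+O(\tau^2).$$
For small $\tau$ the induction continues. Since $\mathcal W$ is convex and $C(x_{\rm ref})$ is Lipschitz, we obtain $\|e(t)\|_t\le\tau+O(\tau^2)$. ∎

## 4 Structure of systems without a sink

### 4.1 Balanced flags

Fix $x_*\in\mathcal X$, and let $\mathfrak g_0$ be the subalgebra of fields vanishing at $x_*$. Evaluation at $x_*$ identifies $\mathfrak g/\mathfrak g_0$ with $\mathbb R^n$. On this quotient, $X\in\mathfrak g_0$ acts by $\operatorname{ad}X=-DX(x_*)$. The *character* of a finite-dimensional $\mathfrak g_0$-module is the linear form sending $X$ to the trace of its action.

**Definition 4.** A flag $\mathfrak g_0=\mathfrak k_0\subsetneq\dots\subsetneq\mathfrak k_r=\mathfrak g$ of $\mathfrak g_0$-submodules is *balanced* if some convex combination of the characters of the quotients $\mathfrak k_j/\mathfrak k_{j-1}$ is zero.

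**Lemma 3.** *Consider a composition series, that is, a flag with irreducible quotients. It is balanced if and only if $\mathfrak g$ has no sink.*

*Proof.* A sink at $x_*$ makes every character positive, so the flag cannot be balanced.

Conversely, suppose that the flag is not balanced. Let $\mathfrak h$ be the image of $\mathfrak g_0$ in $\mathfrak{gl}(\mathfrak g/\mathfrak g_0)$. By separation, some $A\in\mathfrak h$ makes every character positive. Characters vanish on a Levi subalgebra, so we may take $A$ in the radical of $\mathfrak h$.

In an irreducible representation, the radical commutes with the whole algebra [16, Ch. I, §5]. By Schur's lemma, the minimal polynomial of $A$ on each quotient is then irreducible over $\mathbb R$. The eigenvalues of $A$ on that quotient thus share one real part, which is positive. Any field of $\mathfrak g_0$ with image $A$ is a sink. ∎

This lemma reduces the sink test to linear inequalities between traces. To handle undesirable inputs of full amplitude, we need a balanced flag made of subalgebras. We obtain one under the following hypothesis.

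**(H)** At least one of these conditions holds:

- (a) $\mathfrak g$ has a solvable ideal of finite codimension, for instance because it is finite-dimensional or solvable;
- (b) $n\le3$;
- (c) the $g_i$ preserve a smooth volume form.

Case (a) relies on two standard facts about a real semisimple Lie algebra $\mathfrak s$. We count $\mathfrak s$ itself as a parabolic subalgebra.

**(F1)** A maximal proper subalgebra of $\mathfrak s$ is parabolic or reductive [16, Ch. VIII, §10].

**(F2)** A parabolic subalgebra has a Langlands decomposition $\mathfrak p=\mathfrak m\oplus\mathfrak a\oplus\mathfrak n$ with the following properties [17, §VII.7].

- The algebra $\mathfrak m$ is reductive, and its center acts on $\mathfrak s$ with imaginary eigenvalues.
- The roots of $\mathfrak a$ in $\mathfrak n$, called positive, are nonnegative combinations of a basis $\Delta$ of $\mathfrak a^*$.
- For $I\subseteq\Delta$, adding to $\mathfrak p$ the root spaces $\mathfrak s_{-\beta}$ for all positive $\beta\in\operatorname{span}I$ gives a parabolic subalgebra $\mathfrak p_I$. Its factor $\mathfrak m_I$ contains the Killing duals of the roots in $I$.
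- The preimage in $\mathfrak p$ of a parabolic subalgebra of $\mathfrak p/\operatorname{rad}\mathfrak p$ is parabolic in $\mathfrak s$.

**Lemma 4.** *If (H) holds and $\mathfrak g$ has no sink, then there is a balanced flag of subalgebras.*

*Proof.* In case (c), every field of $\mathfrak g_0$ has a traceless Jacobian at $x_*$. So the flag $\mathfrak g_0\subset\mathfrak g$ is balanced.

**Case (a).** Let $\mathfrak s$ be the quotient of $\mathfrak g$ by its largest solvable ideal. It is finite-dimensional and semisimple, possibly zero. Let $\mathfrak p$ be minimal among the parabolic subalgebras of $\mathfrak s$ that contain the image of $\mathfrak g_0$. Let $\mathfrak q$ and $\mathfrak r$ be the preimages in $\mathfrak g$ of $\mathfrak p$ and $\operatorname{rad}\mathfrak p$. Then $\mathfrak r$ is a solvable ideal of $\mathfrak q$.

Suppose first that $\mathfrak g_0+\mathfrak r\ne\mathfrak q$. Choose a maximal proper subalgebra $\mathfrak k$ of $\mathfrak q$ containing $\mathfrak g_0+\mathfrak r$. By minimality of $\mathfrak p$, the algebra $\mathfrak k/\mathfrak r$ is not parabolic in $\mathfrak q/\mathfrak r$. By (F1) it is reductive. The adjoint traces of $\mathfrak k/\mathfrak r$ and of $\mathfrak q/\mathfrak r$ both vanish, so $\mathfrak q/\mathfrak k$ has character zero. After removing repetitions, $\mathfrak g_0\subseteq\mathfrak k\subset\mathfrak q\subseteq\mathfrak g$ is balanced.

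Suppose now that $\mathfrak g_0+\mathfrak r=\mathfrak q$. We build the flag in two parts.

*From $\mathfrak g_0$ to $\mathfrak q$.* Let $\mathfrak r^{(k)}$ be the derived series of $\mathfrak r$. Any $\mathfrak g_0$-submodule $\mathfrak k$ between $\mathfrak g_0+\mathfrak r^{(k+1)}$ and $\mathfrak g_0+\mathfrak r^{(k)}$ equals $\mathfrak g_0+(\mathfrak k\cap\mathfrak r^{(k)})$, and is therefore a subalgebra. Hence there is a composition series from $\mathfrak g_0$ to $\mathfrak q$ made of subalgebras.

Complete it to a composition series ending at $\mathfrak g$. Lemma 3 gives a vanishing convex combination of its characters. If the factors of $\mathfrak g/\mathfrak q$ receive no weight, we are done. Otherwise, let $\mu$ be their contribution.

*From $\mathfrak q$ to $\mathfrak g$.* The module $\mathfrak g/\mathfrak q=\mathfrak s/\mathfrak p$ is filtered by the root spaces $\mathfrak s_{-\beta}$ with $\beta$ positive. On these quotients $\mathfrak n$ acts trivially and $\mathfrak a$ acts by scalars.

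Since $\mathfrak g_0+\mathfrak r=\mathfrak q$, the image of $\mathfrak g_0$ in $\mathfrak m$ is the sum of $[\mathfrak m,\mathfrak m]$ and a central subspace. It therefore has trace zero on each $\mathfrak g_0$-composition factor of $\mathfrak s_{-\beta}$. It follows that
$$\mu(X)=-\lambda(X_{\mathfrak a}),$$
where $X_{\mathfrak a}$ is the $\mathfrak a$-component of the image of $X$, and $\lambda\neq0$ lies in the cone generated by $\Delta$.

For $\beta\in I$, the trace on $\mathfrak p_I/\mathfrak p_{I\setminus\beta}$ is $-\nu_{I,\beta}(X_{\mathfrak a})$. Here $\nu_{I,\beta}$ is the sum, with multiplicities, of the positive roots in $\operatorname{span}I$ that involve $\beta$. This trace is defined on all of $\mathfrak p_{I\setminus\beta}$ and vanishes on $\mathfrak m_{I\setminus\beta}$. By (F2), $\nu_{I,\beta}$ is thus orthogonal to $I\setminus\beta$. So it is an inward normal to the facet $\operatorname{cone}(I\setminus\beta)$ of $\operatorname{cone}(I)$.

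Start with $I=\Delta$, and project $\lambda$ orthogonally onto the nearest hyperplane $\operatorname{span}(I\setminus\beta)$. The closed ball around $\lambda$ that touches this hyperplane lies in $\operatorname{cone}(I)$. Hence the projection $\lambda'$ lies in $\operatorname{cone}(I\setminus\beta)$, and $\lambda-\lambda'$ is a nonnegative multiple of $\nu_{I,\beta}$. Repeat with $\lambda'$ and $I\setminus\beta$ until $I$ is empty.

This writes $\mu$ as a nontrivial nonnegative combination of the characters of a chain of subalgebras from $\mathfrak q$ to $\mathfrak g$. The two parts together form a balanced flag.

**Case (b).** A submodule containing $\mathfrak g_0$ with codimension one is a subalgebra. Lemma 3 therefore settles the case $n\le2$, as well as the case where $\mathfrak g/\mathfrak g_0$ is irreducible. Let $n=3$.

Suppose that $\mathfrak g/\mathfrak g_0$ has an invariant plane $\mathfrak d/\mathfrak g_0$ but no invariant line. If $\mathfrak d$ is a subalgebra, Lemma 3 applies. If not, the bracket identifies $\Lambda^2(\mathfrak d/\mathfrak g_0)$ with $\mathfrak g/\mathfrak d$. The two characters are then equal, hence zero by Lemma 3, and $\mathfrak g_0\subset\mathfrak g$ is balanced.

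Suppose finally that there is an invariant line $\mathfrak k/\mathfrak g_0$. If the plane $\mathfrak g/\mathfrak k$ is irreducible under $\mathfrak g_0$, or reducible under $\mathfrak k$, we again get a composition series of subalgebras. Otherwise $\mathfrak g_0$ is the stabilizer in $\mathfrak k$ of a line of $\mathfrak g/\mathfrak k$. The three characters are then $a$ on that line, $b$ on its quotient, and $b-a$ on $\mathfrak k/\mathfrak g_0$.

If $a=b$, the flag $\mathfrak g_0\subset\mathfrak k\subset\mathfrak g$ is balanced. If $a\ne b$, the image of $\mathfrak k$ in $\mathfrak{gl}_2$ is irreducible and contains a matrix with distinct real eigenvalues. It is thus reductive and not abelian, so it contains $\mathfrak{sl}_2$. Hence $(a,b)$ takes the value $(1,-1)$ on $\mathfrak g_0$.

If $a+b\neq0$, then $(a,b)$ also takes the value $(1,2)$. All three characters are then positive, which contradicts Lemma 3. So $a+b=0$, and the same flag is balanced. ∎

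### 4.2 A normal form

Split the $n$ coordinates into consecutive blocks. Choose weights $a_1,\dots,a_n\ge0$ that are constant on each block and sum to $1$. We call a matrix $A$ *neutral* if it is block lower triangular and $\sum_ia_iA_{ii}=0$. A vector field is *neutral* if its Jacobian is neutral everywhere.

A neutral matrix is never Hurwitz. The next theorem shows that this is the only obstruction to a sink. For a frame $F(x)\in GL_n(\mathbb R)$, we write
$$A_X=F^{-1}(DX\,F-XF)$$
for the matrix of the variational equation of $X$ in that frame.

**Theorem 2.** *Assume that $\mathfrak g$ has no sink. Near any $x_*\in\mathcal X$, each of the following holds for suitable blocks and weights.*

1. *There is an analytic frame in which $A_X$ is neutral for all $X\in\mathfrak g$.*
2. *Under (H), there are analytic coordinates in which every $X\in\mathfrak g$ is neutral.*

*Proof.* We use Nagano's theorem [15]: through each point, a Lie algebra of analytic vector fields has an analytic integral manifold whose tangent spaces are the evaluations of the algebra.

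Take a balanced flag from Lemma 3. Its quotients give the blocks. The coefficients of the vanishing combination give the weights, after normalization.

Lift $\mathfrak g$ to the bundle of flags of tangent spaces. A field of $\mathfrak g_0$ preserves the chosen flag at $x_*$, so its lift vanishes there. At that point the lifted algebra therefore spans a space that projects isomorphically onto $\mathbb R^n$. Its integral manifold is locally a graph. This graph is a flag of analytic distributions invariant under $\mathfrak g$.

Choose an analytic frame $F$ adapted to this flag, with the smallest distribution spanned by the last columns. Each $A_X$ is then block lower triangular. Let $d(X)=\sum_ia_i(A_X)_{ii}$. The identity
$$A_{[X,Y]}=XA_Y-YA_X+[A_Y,A_X]$$
gives $d([X,Y])=Xd(Y)-Yd(X)$. Hence the fields $X+d(X)\partial_s$ form a Lie algebra on a neighborhood of $(x_*,0)$ in $\mathcal X\times\mathbb R$.

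Because the flag is balanced, $d(X)(x_*)=0$ whenever $X(x_*)=0$. The integral manifold through $(x_*,0)$ is thus a graph $s=-\psi(x)$, and
$$X\psi+d(X)=0\qquad\text{for all }X\in\mathfrak g.\tag{3}$$
Replacing $F$ by $e^{-\psi}F$ adds $(X\psi)I$ to $A_X$. This proves the first claim.

Under (H), start instead from the flag of Lemma 4. Let $\mathcal D$ be the distribution associated with a subalgebra $\mathfrak k$ of this flag. Given sections $X',Y'$ of $\mathcal D$, choose $X,Y\in\mathfrak k$ with the same values at $x_*$. We have $[X-X',Y-Y'](x_*)=0$, and $\mathcal D$ is invariant. Therefore
$$[X',Y'](x_*)\equiv-[X,Y](x_*)\equiv0\pmod{\mathcal D(x_*)}.$$
Invariance and the Chow–Rashevskii theorem carry this identity to all nearby points. So $\mathcal D$ is integrable.

By the Frobenius theorem, we may take for $F$ the frame of coordinates $y$ on a box. All fields of $\mathfrak g$ are block triangular in these coordinates. It remains to remove $\psi$ from (3).

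Let block $j$ be the last block with positive weight, and call this weight $\alpha$. Consider the leaves obtained by fixing the first $j$ blocks. By (3), $X\psi$ is constant on each leaf. The restriction of the differential of $\psi$ to the leaves is therefore invariant under $\mathfrak g$, so it vanishes everywhere or nowhere.

- If it vanishes everywhere, $\psi$ depends only on the first $j$ blocks. Replace one coordinate $y_i$ of block $j$ by $\int e^{\psi/\alpha}\,dy_i$. This triangular change of coordinates adds $X\psi$ to $d(X)$, which makes every field neutral.
- If it vanishes nowhere, use $\psi$ as a coordinate forming block $j+1$, and merge all later coordinates into one block. Give $\psi$ weight $1$ and all other coordinates weight $0$. Since $X\psi$ depends only on the first $j$ blocks, every field is neutral. ∎

## 5 The unavoidable error

### 5.1 A size that neutral flows preserve

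For a nonempty bounded open set $E\subset\mathbb R^n$, define its *size* as the mixed norm [18]
$$\sigma(E)=\Big\|\cdots\big\|\mathbf 1_E\big\|_{L^{1/a_n}(dy_n)}\cdots\Big\|_{L^{1/a_1}(dy_1)},$$
where a zero weight means a supremum. All intermediate functions are lower semicontinuous, hence measurable.

The size is positive, finite, monotone and translation invariant. Since the weights sum to $1$, we have $\sigma(tE)=t\sigma(E)$ for $t>0$. Equal weights give $\sigma=\operatorname{vol}^{1/n}$.

**Lemma 5.** *For nonempty bounded open sets, $\sigma(E+E')\ge\sigma(E)+\sigma(E')$. Moreover, $\sigma(\Phi(E))=\sigma(E)$ whenever $\Phi$ is a flow map of time-dependent neutral fields on a box, and $\Phi$ is defined on a box containing $E$.*

*Proof.* Fix $\theta\in(0,1)$, and suppose that three nonnegative functions satisfy
$$H((1-\theta)y+\theta y')\ge F(y)^{1-\theta}G(y')^\theta\qquad\text{for all }y,y'.$$
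Then their $L^p$ norms in the last variable satisfy the same inequality in the remaining variables. For $p<\infty$ this is the one-dimensional Prékopa–Leindler inequality [19] applied to $F^p,G^p,H^p$. For suprema it is immediate.

Iterating gives $\sigma((1-\theta)E+\theta E')\ge\sigma(E)^{1-\theta}\sigma(E')^\theta$. Apply this to $E/\sigma(E)$ and $E'/\sigma(E')$, with $\theta=\sigma(E')/(\sigma(E)+\sigma(E'))$. The first claim follows by homogeneity.

For the second claim, let $\alpha_j$ be the weight of block $j$. The first $j$ blocks of $\Phi$ form a diffeomorphism $\Phi^{\le j}$ in the first $j$ blocks of variables. Let $J_j$ be the determinant of the $j$-th diagonal block of $D\Phi$. By Liouville's formula and neutrality, $\prod_jJ_j^{\alpha_j}=1$.

Let $F_j$ and $G_j$ be obtained from $\mathbf 1_E$ and $\mathbf 1_{\Phi(E)}$ by taking the norms in all blocks after $j$. We claim that
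$$\big(G_j\circ\Phi^{\le j}\big)\prod_{i\le j}J_i^{\alpha_i}=F_j .$$
This holds when $j$ is the last block. Taking the $L^{1/\alpha_j}$ norm in block $j$ and changing variables passes from $j$ to $j-1$. The case $j=0$ is the desired equality. ∎

**Lemma 6.** *Let $X_t$ be neutral fields on an open box, measurable in $t$ and bounded in $C^2$. Let $\mathcal V$ be a nonempty bounded open convex set. Suppose that all solutions of $\dot y\in X_t(y)+\mathcal V$ from a given point stay in a fixed compact subset of the box during $[0,\tau]$, and end in a bounded open set $\mathcal E$. Then $\sigma(\mathcal E)\ge\tau\sigma(\mathcal V)$.*

*Proof.* Let $\mathcal V'$ be a copy of $\mathcal V$ shrunk by a factor $\theta<1$ about one of its points. Let $h=\tau/N$ and $t_k=kh$, and let $\Phi_{t,s}$ be the flow of $X_t$.

For $y$ in the compact set and $b\in\mathcal V'$, consider the curve $\zeta(t)=\Phi_{t,t_k}(y)+(t-t_k)b$ on $[t_k,t_{k+1}]$. It satisfies $\dot\zeta-X_t(\zeta)=b+O(h)$, which belongs to $\mathcal V$ when $N$ is large.

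Starting from $E_0=\{y(0)\}$, the sets
$$E_{k+1}=\Phi_{t_{k+1},t_k}(E_k)+h\mathcal V'$$
are therefore reachable, and they are open. Lemma 5 gives $\sigma(\mathcal E)\ge\sigma(E_N)\ge Nh\,\sigma(\mathcal V')=\theta\tau\sigma(\mathcal V)$. Let $\theta\to1$. ∎

The magnitude of $X_t$ affects only the choice of $N$. This is why the next bounds hold for every authority.

### 5.2 The sharp bound

**Theorem 3.** *Assume that $\mathfrak g$ has no sink. There are $\tau_0,K>0$ such that the following hold for $0<\tau\le\tau_0$.*

1. *For every controller with delay $\tau$, the larger of its error and its gain is at least $\tau-K\tau^2$.*
2. *Under (H), every controller with delay $\tau$ has error at least $\tau-K\tau^2$. Consequently,*
$$\rho(\tau)=\tau+O(\tau^2).$$

*Proof.* On $[0,\tau]$ the input does not depend on $w$. Let $X_t=\sum_iu_i(t)g_i$ and $x_*=x_{\rm ref}(0)$.

We begin with the second claim. Suppose that the error is at most $\delta\in(0,\tau]$. Write the system in the coordinates of Theorem 2, centered at $x_*$. Let $W$ be the interior of $C(0)\mathcal W$ in these coordinates. All trajectories satisfy $|y|\le K_0\tau$ on $[0,\tau]$.

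The set $W$ contains a ball around the origin. Comparing support functions therefore gives
$$f(y)+C(y)\mathcal W\ \supseteq\ \mathcal V:=f(0)+(1-K_1\tau)W\qquad\text{for }|y|\le2K_0\tau .$$
By measurable selection, a solution of $\dot y\in X_t(y)+\mathcal V$ from the origin is a trajectory of (1) as long as $|y|\le2K_0\tau$. Hence it never leaves the ball of radius $K_0\tau$.

Its endpoint lies in the tracking tube at time $\tau$, which is contained in $y_{\rm ref}(\tau)+\delta(1+K_2\tau)W$. Lemma 6 yields
$$\delta(1+K_2\tau)\,\sigma(W)\ \ge\ \tau(1-K_1\tau)\,\sigma(W).\tag{4}$$
This is the lower bound. Proposition 1 gives the matching upper bound.

For the first claim, suppose that both the error and the gain are at most $\delta\in(0,\tau]$. The derivative $\xi$ of $x_{\lambda w}$ at $\lambda=0$ satisfies $\|\xi(t)\|_t\le\delta$. Write $\xi=F(x_0(t))\,y$, with the frame of Theorem 2. Then $y(0)=0$ and
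$$\dot y=A_{X_t}y+A_fy+F^{-1}Cw,$$
with all coefficients evaluated at $x_0(t)$.

The linear field $A_{X_t}y$ is neutral, and $A_f$ is bounded independently of $u$. We also have $|y|\le K_0\tau$ and $x_0(t)=x_*+O(\tau)$. Let $W$ be the interior of $F(x_*)^{-1}C(x_*)\mathcal W$. The previous argument now applies with $\mathcal V=(1-K_1\tau)W$ and $\mathcal E=\delta(1+K_2\tau)W$, and it gives (4) again. ∎

Theorems 1 and 3 answer Problem 1. For any delay $\tau\in(0,\infty]$, the error and the gain can both be made arbitrarily small if and only if $\mathfrak g$ has a sink. Under (H), the same is true of the error alone, and $\lim_{\tau\to0}\rho(\tau)/\tau$ is either $0$ or $1$.

For driftless systems, the result also applies to a fixed authority. It then describes the trade-off between delay and malfunction amplitude, of the kind computed numerically in [1].

**Corollary 1.** *Let $f=0$, and let the reference be constant. Replace $C$ by $\varepsilon C$ in (1), keeping the original norm. Let $\varepsilon^*(\tau,\delta)$ be the supremum of the amplitudes $\varepsilon$ for which some controller with delay $\tau$ and authority at most $1$ has error at most $\delta$.*

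1. *If $\mathfrak g$ has a sink, then $\inf_\tau\varepsilon^*(\tau,\delta)>0$ for every $\delta>0$.*
2. *If $\mathfrak g$ has no sink and (H) holds, then $\varepsilon^*(\tau,\delta)=(\delta+O(\delta^2))/\tau$ for small $\delta$ and all $\tau$ beyond a threshold depending on $\delta$.*

*Proof.* Rescaling time by $\varepsilon$ gives system (1) with authority $1/\varepsilon$ and delay $\varepsilon\tau$. The first claim thus follows from Theorem 1.

In the second case, feasibility implies $\rho(\varepsilon\tau)\le\delta$. Since $\rho$ is nondecreasing, this gives $\varepsilon\tau\le\delta+K\delta^2$. Conversely, for $s=\delta-K\delta^2$ with $K$ large enough, a controller with delay $s$ and some authority $M$ has error at most $\delta$. Then $\varepsilon=s/\tau$ is feasible once $\tau\ge sM$. ∎

### 5.3 Hypothesis (H) cannot be dropped

The next example traps the state by stretching and winding, as in Smale's solenoid [20].

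**Proposition 2.** *There are finitely many polynomial fields $g_i$ on $\mathbb R^6$, spanning every tangent space, such that $\mathfrak g$ has no sink and yet $\rho(\infty)=0$ for $x_{\rm ref}\equiv0$. This holds for every $f$, $C$ and $\mathcal W$ satisfying (A1) and (A2).*

*Proof.* Use coordinates $(q,s,p,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^{1\times2}\times\mathbb R$. They represent a point $(q,s)$ of $\mathbb R^3$, the tangent plane $ds=p\,dq$, and the area form $z\,dq_1\wedge dq_2$ on that plane. A vector field $(\xi,\eta)$ on $\mathbb R^3$ transports these objects according to
$$\dot q=\xi,\quad\dot s=\eta,\quad\dot p=\eta_q+\eta_sp-p(\xi_q+\xi_sp),\quad\dot z=-z\operatorname{tr}(\xi_q+\xi_sp).$$
As controlled fields we take $\partial_z$ and the lifts of a basis of the polynomial fields of degree at most $d$. The degree $d\ge1$ is chosen below. These fields span $\mathbb R^6$ everywhere.

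Each element of $\mathfrak g$ is a lift plus a field $b(q,s,p)\partial_z$. If it vanishes at the origin, then $\eta_q=0$ there. The spectrum of its Jacobian then contains both eigenvalues of $\xi_q$, and also $-\operatorname{tr}\xi_q$. So there is no sink.

Now consider the map
$$S(q)=\tfrac14(2+q_2)\,(\cos32q_1,\,-\sin32q_1).$$
It sends $[-1,1]^2$ into its interior, and $\det DS=2(2+q_2)\ge2$ there. For small $\lambda>0$, the map $(q,s)\mapsto(S(q),\lambda q_1+\lambda^2s)$ lifts to
$$(q,s,p,z)\mapsto\Big(S(q),\ \lambda q_1+\lambda^2s,\ \big((\lambda,0)+\lambda^2p\big)DS(q)^{-1},\ \frac{z}{\det DS(q)}\Big).$$
This lift sends $\mathcal B=[-1,1]^6$ into its interior.

To join it to the identity, let $S_t(q)=tS(0)+(S(tq)-S(0))/t$ for $t\in(0,1]$, and $S_0=DS(0)$. The maps $(S_t(q),\lambda q_1+\lambda^2s)$ are immersions of $[-1,1]^3$. They are also injective for small $\lambda$. Indeed, equal images force $|q_1-q_1'|\le2\lambda<2\pi/32$, and $S_t$ is injective on such pairs.

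At $t=0$ the map is linear and block lower triangular, with diagonal blocks of positive determinant. It is joined to the identity through maps of the same kind. Along this whole isotopy, planes $ds=p\,dq$ are sent to planes of the same form, so the lift stays defined on $\mathcal B$.

Extend the isotopy to the flow of a smooth time-dependent field on $\mathbb R^3$. Approximate that field in $C^1$, on a large compact set, by a polynomial field of some degree $d$. The lifted time-one map still sends $\mathcal B$ into its interior.

The scaling $(q,s,p,z)\mapsto(\epsilon q,\epsilon^2s,\epsilon p,\epsilon z)$ preserves the linear span of the controlled fields. Hence some input sends the scaled box into its interior, along trajectories that stay within $O(\epsilon)$ of the origin. Repeat this input at a speed high enough that $f+Cw$ does not destroy the inclusion. The state then stays within $O(\epsilon)$ of the origin forever. ∎

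By the first part of Theorem 3, the gain of these inputs stays bounded away from zero as their error tends to zero.

## 6 Application to an inspecting spacecraft

The thrusters of the inspector in [1] rotate with the line of sight to the target. Its second-order model satisfies neither the rank condition of (A1) nor (A2). We first consider its velocity-level counterpart, with state $(x,y)\in\mathbb R^2\setminus\{0\}$. The controlled fields are the radial and tangential unit vectors $e_r$ and $e_\theta$, and the undesirable velocities satisfy (A2).

In polar coordinates these fields are $\partial_r$ and $r^{-1}\partial_\theta$, which preserve $dr\wedge d\theta$. There is thus no sink, and $\rho(\tau)=\tau+O(\tau^2)$.

Now add one reversible actuator along the fixed direction $\partial_x$. The fields
$$X_1=e_r-\partial_x,\qquad X_2=e_\theta+[e_r,e_\theta],\qquad X_3=[\partial_x,e_\theta]$$
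vanish at $(1,0)$. Their linear parts there are $y\,\partial_y$, $(x-1)\,\partial_y$ and $y\,\partial_x$. The field $-[X_2,X_3]-2X_1$ therefore has Jacobian $-I$ and is a sink. With this one extra actuator, $\rho(\tau)=0$ for every delay. As in [1], the model assumes that the pointing itself is instantaneous.

A single malfunctioning thruster violates (A2) when $n\geq 2$, and the lower bound can then fail. For example, the system
$$\dot x_1=u_1-u_3x_1+w,\qquad\dot x_2=u_2+u_3x_2$$
has no sink, yet a large constant $u_3$ holds it near the origin if $x(0)=0$ exactly. For volume-preserving actuators, any such remedy requires an exponentially accurate knowledge of the state.

**Proposition 3.** *Let $f$, $C$ and the $g_i$ be smooth, with $\operatorname{div}g_i=0$, $\mathcal W=[-1,1]$ and $C(x_*)\ne0$. No rank condition is assumed. Let $\delta$ be small. Suppose that one bounded input keeps $|x-x_*|\le\delta$ on $[0,\tau]$, for all $w$ and all initial states with $|x(0)-x_*|\le\eta$. Then*
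$$\eta\le\delta\exp\Big(-\frac{|C(x_*)|\,\tau}{2n\delta}\Big).$$

*Proof.* Let $\nu=C(x_*)/|C(x_*)|$, and take $w=\langle\nu,x-x_*\rangle/\delta$, saturated at $\pm1$. The saturation is inactive in the ball of radius $\delta$. There, the resulting field has divergence $\langle\nu,C(x)\rangle/\delta+O(1)\ge|C(x_*)|/(2\delta)$. Comparing volumes gives $\eta^ne^{|C(x_*)|\tau/(2\delta)}\le\delta^n$. ∎

This proposition applies to the second-order model of [1] at each holding point. Indeed, its thrust fields act on the velocity and depend only on the position, so they are divergence free.

## 7 Conclusion and future work

For analytic bracket-generating systems with undesirable inputs in every direction, one Lie-algebraic test decides whether control authority can compensate for an actuation delay. With a sink, an open-loop input achieves any accuracy. Without one, the error and the gain cannot both be small. Under (H), the optimal error is then $\tau+O(\tau^2)$, so delayed cancellation is optimal to first order.

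Three questions remain open. We have not quantified the authority needed in Theorem 1, which may be very large when long brackets are involved. Outside (H), we do not know a criterion for the error alone, nor whether examples like Proposition 2 exist in dimensions four and five. Finally, an exact criterion for undesirable inputs of deficient rank would have to account for their directions as well as for $\mathfrak g$.
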